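# Exact Rates for Online Kernel Regression in Continuous Time over Chaotic Attractors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast the gradient estimator in a reproducing kernel Hilbert space learns a function from noise-free, continuous observations along one trajectory of a chaotic flow. The flows include the classical Lorenz system and hyperbolic attractors, started from their physical measure. The gain is any positive constant, and no persistency of excitation is assumed. For Hölder kernels we bound the mean square error in the native space norm by a power function attached to arcs of trajectories.

For Matérn–Sobolev kernels of smoothness $\nu$, we find the exact exponent of convergence for targets that lie in the range of the kernel integral operator and have no zero on the attractor. It is given by a multifractal formula. For the Lorenz attractor it lies between $(2\nu+1)/(2\nu+3)$ and $(2\nu+1)/(2\nu+2)$, and it exceeds the exponent of constant-step stochastic gradient descent on independent samples from the same measure. For a volume-preserving Anosov flow on a $D$-dimensional manifold, we find the exponent of every nonzero target in the native space. It saturates at $(2\nu+1)/(2\nu+D)$.

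## 1 Introduction

### 1.1 Motivation

An adaptive estimator usually sees an unknown function only along the trajectory of a dynamical system. Powell, Guo, Paruchuri, Burns, Estes and Kurdila [1] formulate this as regression in continuous time in a reproducing kernel Hilbert space, or native space. They ask how the kernel and the geometry of the flow determine the rate of convergence when the trajectory accumulates on an unknown, irregular set. Their main example is the Lorenz attractor. They bound the error of an offline estimate under a persistency of excitation (PE) condition. They also test an online gradient law, their Method (2), and leave its analysis open.

The PE conditions of [1, 2] require
$$\int_t^{t+\Delta}g(\phi(\tau))^2\,d\tau\ge\gamma_1\|g\|_{\mathcal V}^2$$
for all $t$ and all $g$ in a subspace $\mathcal V$. On a typical Lorenz orbit this fails whenever $\dim\mathcal V\ge2$. Indeed, $\mathcal V$ then contains a nonzero function vanishing at the origin, and the orbit spends arbitrarily long intervals arbitrarily close to the origin.

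Sharp exponents are known for independent samples, by work of Berthier, Bach and Gaillard [3], which is the closest to this paper. For dependent data, upper bounds are available for regularized online algorithms [4] and for offline least squares [5]. These assume $\beta$-mixing, $\phi$-mixing or uniform ergodicity, properties that the state of a deterministic chaotic flow does not have. We know of no earlier matching upper and lower bounds for the gradient law along such a flow. The exponents turn out to differ from those for independent samples.

### 1.2 Problem Description

Let $V$ be a $C^\infty$ vector field on $\mathbb R^d$, $d\ge2$, with flow $\Phi_t$. Let $\mu$ be an invariant probability measure with compact support $S$. We assume throughout that $\mu$ is not a point mass and that $DV$ is invertible at each equilibrium in $S$. Only a neighborhood of $S$ matters, so we take $V$ to have compact support.

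An agent observes $\phi(t)=\Phi_t(x)$ and $G(\phi(t))$, where $G$ is an unknown element of the native space $\mathcal H$ of a kernel $\mathfrak K$. For a fixed $\gamma>0$, its estimate obeys
$$\gamma\,\partial_t\hat g(t,\cdot)=\mathfrak K_{\phi(t)}\big(G(\phi(t))-\hat g(t,\phi(t))\big),\qquad \hat g(0,\cdot)=0. \tag{1}$$
This law uses no knowledge of $V$, $S$ or $\mu$. Method (2) of [1] is its Galerkin approximation on finitely many centers. We study (1) itself.

Let $\mathcal H_S$ be the closed span of $\{\mathfrak K_x:x\in S\}$. A function and its projection onto $\mathcal H_S$ produce the same data, so we assume $G\in\mathcal H_S$. Put $\tilde g=G-\hat g$ and
$$\mathcal E(t)=\int\|\tilde g(t,\cdot)\|_{\mathcal H}^2\,\mu(dx),\qquad \alpha(G)=\sup\{\beta:\mathcal E(t)=O(t^{-\beta})\}.$$
The average is over the initial condition $x$. Our goal is to compute $\alpha(G)$.

### 1.3 Summary of New Results

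The results hold under a Condition (C) on the flow, stated in Section 2.2. The Appendix verifies it for the physical measures of the classical Lorenz attractor and of hyperbolic attractors.

First, Theorem 1 bounds $\mathcal E(t)$ for every Hölder kernel, every $G$ and every $\gamma$. The geometry enters through a power function of arcs.

Second, suppose $\mathcal H$ is the Sobolev space $H^{\nu+d/2}(\mathbb R^d)$, $\nu>0$, with an equivalent norm. This holds for the Matérn kernel of smoothness $\nu$. Define
$$q_*=\inf\Big\{q>0:\ \sum_Q\vartheta_Q\,\big(h_Q^{2\nu}\mu(Q)\big)^q<\infty\Big\},\qquad \vartheta_Q=\frac{h_Q}{h_Q+\inf_Q|V|}. \tag{2}$$
The sum is over half-open dyadic cubes $Q$ of side $h_Q\le1$. The weight $\vartheta_Q$ is roughly the time needed to cross $Q$. Suppose that $q_*>0$, that $G=\int\mathfrak K_x\,v(x)\,\mu(dx)$ with $v\in L^2(\mu)$, and that $G$ has no zero on $S$. Theorem 2 shows that
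$$\alpha(G)=1-q_*.$$
For the Lorenz attractor and $\nu=3/2$, this exponent lies in $[2/3,4/5]$. The exponent for independent samples from $\mu$, in the setting of [3], is at most $3/5$.

Third, suppose that $S$ is a $D$-dimensional manifold without equilibria, $D\ge2$, and that $\mu$ has a positive continuous density. For the same kernels and every $G\ne0$, Theorem 4 gives
$$\alpha(G)=\min\Big\{2r(G),\ \frac{2\nu+1}{2\nu+D}\Big\},$$
where $r(G)$ is the spectral smoothness of $G$, defined below. For independent uniform samples on a $D$-torus, the second entry is $2\nu/(2\nu+D)$ [3].

The proofs explain the difference. Early updates leave a rough component in the estimate, and later updates must remove it. For discrete samples this component is a kernel section. In continuous time it is an integral of kernel sections over an arc, which is half a derivative smoother.

Several tools are borrowed. Lemma 1 is a form of the $H^\infty$ property of the LMS algorithm [6]. The numerical range argument in Lemma 2 comes from the study of products of projections [7, 8]. Lemma 4 uses resampling in the manner of Efron and Stein. The adaptive partitions of Section 4 go back to Birman and Solomyak [10], and Kesseböhmer and Niemann [11] relate Sobolev widths to multifractal sums like (2) without the weight $\vartheta_Q$. The Appendix uses the regenerative construction of [12].

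### 1.4 Notation, Symbols, and Background

The norm $\|\cdot\|$ and inner product are those of $\mathcal H$. The kernel is continuous, $x\mapsto\mathfrak K_x\in\mathcal H$ is Hölder continuous on $S$, and $\bar{\mathfrak K}=\max_S\|\mathfrak K_x\|>0$. Set
$$T=\int\mathfrak K_x\otimes\mathfrak K_x\,\mu(dx),\qquad \|f\|_t^2=\|f\|^2+t\|f\|_{L^2(\mu)}^2.$$
As in [1], we use the spectral spaces $A^r=T^r\mathcal H_S$, and we put $r(G)=\sup\{r:G\in A^r\}$. The space $A^{1/2}$ consists of the functions $\int\mathfrak K_x\,v(x)\,\mu(dx)$ with $v\in L^2(\mu)$.

Smoothness is also measured by
$$R(t)=\langle(I+tT)^{-1}G,G\rangle=\sup_{f\neq0}\frac{\langle G,f\rangle^2}{\|f\|_t^2}.$$
By the spectral theorem, $G\in A^r$ with $r\le1/2$ implies $R(t)=O(t^{-2r})$. Conversely, $R(t)=O(t^{-\beta})$ with $\beta<1$ implies $2r(G)\ge\beta$.

The *arc power function*, its mean and its supremum are
$$\mathcal P_t(x)=\sup_{f\ne0}\frac{\int_0^1f(\Phi_\tau x)^2\,d\tau}{\|f\|_t^2},\qquad \bar{\mathcal P}(t)=\int\mathcal P_t\,d\mu,\qquad \mathcal P^*(t)=\sup_S\mathcal P_t.$$
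Testing with a fixed $f$ gives $\bar{\mathcal P}(t)\ge c/t$ for $t\ge1$. Also $R(t)\ge c\|G\|^2/t$.

The letters $C,c$ denote positive constants. For $t\ge3$, we write $A\lesssim B$ if $A\le C(\log t)^CB$. Replacing $\mathfrak K$ by $\mathfrak K/\gamma$ changes all the quantities above by bounded factors, so the proofs take $\gamma=1$.

## 2 The Gradient Estimate in Continuous Time

### 2.1 The Error along a Path

Let $\psi:[0,L]\to S$ be piecewise continuous, and put $|f|_\psi^2=\int_0^Lf(\psi(\tau))^2d\tau$. The error equation along $\psi$ is
$$\dot e(\tau)=-\mathfrak K_{\psi(\tau)}u(\tau),\qquad u(\tau)=e(\tau,\psi(\tau)).$$
Let $U$ map $e(0)=f$ to $e(L)$. Since
$$\|f\|^2-\|Uf\|^2=2\int_0^Lu^2\,d\tau, \tag{3}$$
$U$ is a contraction.

**Lemma 1.** *For $f,g\in\mathcal H$,*
$$\|(I-U)f\|\le|f|_\psi,\qquad |\langle(I-U)f,g\rangle|\le|f|_\psi|g|_\psi, \tag{4}$$
$$|f|_\psi^2\le(1+\bar{\mathfrak K}^2L)^2\big(\|f\|^2-\|Uf\|^2\big). \tag{5}$$
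*The same bounds hold for $U^*$, and in the complexification of $\mathcal H$.*

*Proof.* Put $w(\tau)=f-e(\tau)=\int_0^\tau\mathfrak K_\psi u$. Differentiating $\|w\|^2$ gives
$$\tfrac12\|w(L)\|^2+\|u\|_{L^2}^2=\int_0^Lu\,f(\psi)\,d\tau\le\|u\|_{L^2}|f|_\psi.$$
Thus $\|u\|_{L^2}$ and $\|w(L)\|$ are at most $|f|_\psi$. As $\langle w(L),g\rangle=\int u\,g(\psi)$, this proves (4).

Next, $|f(\psi(\tau))-u(\tau)|\le\bar{\mathfrak K}^2\sqrt L\,\|u\|_{L^2}$, which with (3) gives (5). The operator $U^*$ belongs to the reversed path. In the complex case, take real parts in the same calculation. ∎

### 2.2 A Condition on the Flow

Call random variables $Z_k\ge0$ *negligible* if $\mathbb P(Z_k>\epsilon_k)\le\epsilon_k$ for some sequence $\epsilon_k=Ce^{-k^c}$.

**Condition (C).** There is a stationary sequence $(\xi_j,x_j,\Delta_j)_{j\in\mathbb Z}$, with the $\xi_j$ independent, $x_j\in S$ and $\Delta_j\ge\Delta_*>0$, that has the following properties.

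- **(C1)** $x_{j+1}=\Phi_{\Delta_j}x_j$, and $\int f\,d\mu=(\mathbb E\Delta_0)^{-1}\,\mathbb E\int_0^{\Delta_0}f(\Phi_\tau x_0)\,d\tau$ for bounded measurable $f$.
- **(C2)** $\mathbb Ee^{c\Delta_0}<\infty$ for some $c>0$.
- **(C3)** There are functions $(x_0^k,\Delta_0^k)$ of $\xi_{-k},\dots,\xi_k$ such that $|x_0-x_0^k|+|\Delta_0-\Delta_0^k|$ is negligible.

In the examples, the $x_j$ are returns to a cross-section. Condition (C) implies that $\mu$ is ergodic, so equilibria have measure zero.

The *$j$-th arc* is $\tau\mapsto\Phi_\tau x_j$, $0\le\tau\le\Delta_j$. The *approximate arcs* are defined in the same way from the shifts $(x_j^k,\Delta_j^k)$. We may take $x_j^k\in S$ and $0\le\Delta_j^k\le k$. Since $\Phi_\tau$ is $e^{C\tau}$-Lipschitz, (C2) shows that the uniform distance between an arc and its approximation, on their common time interval, is negligible.

Given $t$, we always choose $k=\lceil(\log t)^K\rceil$ with $K$ large. Write $O(t^{-\infty})$ for a quantity that is $O(t^{-n})$ for every $n$. Outside an event of probability $O(t^{-\infty})$, all arcs with $|j|\le Ct$ then have duration at most $k$, and they differ from their approximations by $O(t^{-\infty})$ in position and duration.

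## 3 Error Bounds in Native Spaces

**Theorem 1.** *Assume (C). For every $G\in\mathcal H_S$,*
$$\mathcal E(t)+\int\!\!\int_t^{2t}\|\tilde g(\tau,\cdot)\|_{L^2(\mu)}^2\,d\tau\,\mu(dx)\ \lesssim\ \min\Big\{R(t)+\mathcal P^*(t)\|G\|^2,\ \ t\,\bar{\mathcal P}(t)\,R(t)\Big\}.$$
*The constants depend only on the flow, $\mu$, $\mathfrak K$ and $\gamma$.*

### 3.1 Finitely Dependent Arcs

Let the $\xi_j$ be independent and identically distributed, and put $\zeta_j=(\xi_{j-m+1},\dots,\xi_j)$. Suppose that the $j$-th arc is a fixed function of $\zeta_j$, and is a path in $S$ of duration at most $m$. Consecutive arcs need not join. Let $U_{i,j}$ and $|f|_{i,j}$ belong to the concatenation of arcs $i+1,\dots,j$.

Fix $N\ge3$ and $g\in\mathcal H$, and put $e_j=U_{0,j}g$. Define a nonrandom seminorm and norm by
$$|f|_\circ^2=\mathbb E|f|_{0,1}^2,\qquad \|f\|_*^2=\|f\|^2+N|f|_\circ^2,$$
and set
$$R_*=\sup_{f\ne0}\frac{\langle g,f\rangle^2}{\|f\|_*^2},\qquad p_{i,j}=\sup_{f\ne0}\frac{|f|_{i,j}^2}{\|f\|_*^2}.$$
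In this subsection, $\lesssim$ hides powers of $m$ and $\log N$. Note that $\|g\|^2\lesssim NR_*$ and $p_{i,j}\le\sum_{i<n\le j}p_{n-1,n}$.

For $J\ge0$ we have
$$\sum_{j\ge J}|e_j|_{j,j+m}^2\lesssim\|e_J\|^2,\qquad \sum_{j\ge J}\mathbb E|e_j|_\circ^2\lesssim\mathbb E\|e_J\|^2. \tag{6}$$
The first bound follows from (5) by telescoping. The second follows from the first, because arc $j+m$ is independent of $e_j$. Both remain true if $g$ is a function of $(\xi_i)_{i\le0}$.

Reversing time gives a model of the same kind, with the same $|\cdot|_\circ$. Hence bounds on the expectations $\mathbb E|U_{0,j}g|_\circ^2$, for fixed $g$, also hold with $U_{0,j}^*$.

The next lemma is what allows an arbitrary gain.

**Lemma 2.** *For fixed $f\in\mathcal H$, the vector $F_n=\mathbb E[U_{0,n}^*f\mid\zeta_0]$ satisfies $\mathbb E|F_n|_\circ^2\lesssim\|f\|^2/(n+1)$.*

*Proof.* Work in the Hilbert space of square integrable functions of $\zeta_0$ with values in the complexification of $\mathcal H$. Define the contraction
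$$(\mathcal LF)(\zeta_0)=\mathbb E[U_{0,1}^*F(\zeta_1)\mid\zeta_0].$$
Then $F_n=\mathcal L^nf$. Put $\mathcal A=\mathcal L^{m+1}$ and $\mathcal D(F)=\|F\|^2-\|\mathcal AF\|^2$. With $U=U_{0,m+1}$, $Y_0=F(\zeta_0)$ and $Y=F(\zeta_{m+1})$,
$$\mathcal D(F)=\mathbb E\big(\|Y\|^2-\|U^*Y\|^2\big)+\mathbb E\big\|U^*Y-\mathbb E[U^*Y\mid\zeta_0]\big\|^2.$$
The vector $Y$ is independent of $(\zeta_0,\zeta_1)$. Thus (5) gives
$$\mathbb E|Y|_\circ^2\le\mathbb E|Y|_{0,m+1}^2\lesssim\mathcal D(F). \tag{7}$$
By the same independence and (4),
$$\operatorname{Var}Y=\mathbb E\|Y-\mathbb E[Y\mid\zeta_0]\|^2\le2\mathcal D(F)+2\,\mathbb E\|(I-U^*)Y\|^2\lesssim\mathcal D(F).$$
Since $\mathbb E\|Y-Y_0\|^2=2\operatorname{Var}Y$, we also have $\mathbb E|Y_0|_{0,m+1}^2\lesssim\mathcal D(F)$. Now
$$\langle(I-\mathcal A)F,F\rangle=\operatorname{Var}Y+\mathbb E\langle(I-U^*)Y,Y_0\rangle,$$
and (4) shows that its modulus is $\lesssim\mathcal D(F)$.

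If $\|F\|=1$ and $z=\langle\mathcal AF,F\rangle$, then $\mathcal D(F)\le1-|z|^2$. Therefore $|1-z|\lesssim1-|z|$, and $|z^j(1-z)|\lesssim1/(j+1)$, on the numerical range of $\mathcal A$.

The Crouzeix–Palencia theorem [9] says that the norm of a polynomial in a Hilbert space operator is at most $1+\sqrt2$ times the supremum of its modulus on the numerical range. Hence
$$\mathcal D(\mathcal A^jF)\le2\|F\|\,\|\mathcal A^j(I-\mathcal A)F\|\lesssim\|F\|^2/(j+1).$$
Write $\mathcal L^nf=\mathcal A^j\mathcal L^if$ with $0\le i\le m$, and apply (7). ∎

**Lemma 3.** *For fixed $z\in\mathcal H$, we have $\sum_{n=0}^N\mathbb E\langle e_n,z\rangle^2\lesssim NR_*\|z\|^2$.*

*Proof.* We first show, by a dyadic chaining argument, that for fixed $f$ and $n\le N$,
$$\mathbb E|U_{0,n}f|_\circ^2+\mathbb E|U_{0,n}^*f|_\circ^2\lesssim|f|_\circ^2. \tag{8}$$
Let $b(n)=(\mathbb E|U_{0,n}f|_\circ^2)^{1/2}$. For an integer $h\ge1$,
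$$U_{-h,n}f-U_{0,n}f=U_{0,n}(U_{-h,0}-I)f,$$
and $\mathbb E\|(U_{-h,0}-I)f\|^2\le h|f|_\circ^2$ by (4). Stationarity and (6) give
$$\sum_{n\ge0}\big(b(n+h)-b(n)\big)^2\lesssim h|f|_\circ^2.$$
Let $b_h(n)$ be the average of $b$ over $[n,n+h)$. By Cauchy–Schwarz, $|b_{2h}(n)-b_h(n)|\lesssim|f|_\circ$ for all $n$ and $h$. Take a power of two $h\in[N,2N)$ and sum over dyadic scales. Since $b\ge0$ and $b(0)=|f|_\circ$,
$$b(n)\lesssim|f|_\circ+b_h(n)\le|f|_\circ+2b_{2h}(0)\lesssim|f|_\circ.$$
Time reversal completes the proof of (8).

The terms with $n<m$ in the lemma contribute at most $m\|g\|^2\|z\|^2$. For $n\ge m$, write $n=i+m+j$ with $|i-j|\le1$, and put $z'=U_{i+m,n}^*z$. By (4),
$$|\langle e_n,z\rangle|\le|\langle g,U_{0,i}^*z'\rangle|+|e_i|_{i,i+m}\|z\|.$$
The vector $z'$ is independent of $U_{0,i}$ and has the law of $U_{0,j}^*z$. The definition of $R_*$ and (8) give
$$\mathbb E\langle g,U_{0,i}^*z'\rangle^2\lesssim R_*\big(\|z\|^2+N\,\mathbb E|U_{0,j}^*z|_\circ^2\big).$$
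Sum over $n$, using (6) and its time reversal. ∎

**Lemma 4.** *We have*
$$\mathbb E\|e_N\|^2\lesssim R_*+\min\big\{\|p_{0,1}\|_{L^\infty}\|g\|^2,\ NR_*\,\mathbb Ep_{0,1}\big\}.$$

*Proof.* Put $v_j=\mathbb E\big[p_{j,j+m}|e_j|_{j,j+m}^2\big]$, and fix $N/2\le n\le N$. For a unit vector $f$, Lemma 2 gives
$$\langle\mathbb Ee_n,f\rangle^2=(\mathbb E\langle g,F_n\rangle)^2\le R_*\,\mathbb E\|F_n\|_*^2\lesssim R_*.$$

Let $\mathcal F_i=\sigma(\xi_j:j\le i)$. The fluctuation $e_n-\mathbb Ee_n$ is the sum of the orthogonal increments
$$M_i=\mathbb E[e_n\mid\mathcal F_i]-\mathbb E[e_n\mid\mathcal F_{i-1}],\qquad 2-m\le i\le n.$$
Among arcs $1,\dots,n$, the variable $\xi_i$ affects only arcs $j+1,\dots,j'$, where $j=\max(i-1,0)$ and $j'=\min(i+m-1,n)$. Let $U'_{j,j'}$ be obtained by replacing $\xi_i$ with an independent copy. Then
$$\langle M_i,f\rangle=\mathbb E\big[\langle(U_{j,j'}-U'_{j,j'})e_j,F\rangle\mid\mathcal F_i\big],\qquad F=\mathbb E[U_{j',n}^*f\mid\mathcal F_{j'}].$$
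The vector $F$ depends only on $\xi_{i+1},\dots,\xi_{j'}$, so it is independent of $\mathcal F_i$. Lemma 2 gives $\mathbb E\|F\|_*^2\lesssim N/(n-j)$. By (4),
$$|\langle(U_{j,j'}-I)e_j,F\rangle|\le|e_j|_{j,j'}\,p_{j,j'}^{1/2}\,\|F\|_*,$$
and likewise for the resampled arcs. Apply conditional Cauchy–Schwarz, take the supremum over a countable dense set of unit vectors $f$, and then take expectations. This yields $\mathbb E\|M_i\|^2\lesssim Nv_j/(n-j)$, so
$$\mathbb E\|e_n\|^2\lesssim R_*+\sum_{j<n}\frac N{n-j}\,v_j.$$
Since $\|e_n\|$ is nonincreasing, averaging over $n\in[N/2,N]$ gives
$$\mathbb E\|e_N\|^2\lesssim R_*+\sum_{j<N}v_j.$$
The first bound of the lemma now follows from (6).

For the second, the terms with $j<2m$ contribute $\lesssim\|g\|^2\,\mathbb Ep_{0,1}$. For $j=i+2m$ with $i\ge0$, (4) gives $\|e_j-e_i\|\le|e_i|_{i,j}$. Hence
$$|e_j|_{j,j+m}^2\lesssim|e_i|_{i,i+m}^2+|e_i|_{i+m,i+3m}^2.$$
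The first term on the right is independent of $p_{j,j+m}$. By (6), its total contribution is $\lesssim\|g\|^2\,\mathbb Ep_{0,1}$.

In the second term, $e_i$ is independent of arcs $i+m+1,\dots,i+3m$. These arcs determine $p_{j,j+m}$, and their joint law does not depend on $i$. Freeze them, and apply Lemma 3 with $z=\mathfrak K_x$ at each point $x$ on them. The total contribution is $\lesssim NR_*\,\mathbb Ep_{0,1}$. ∎

### 3.2 Proof of Theorem 1

We first relate the initial law $\mu$ to the arcs. Adjoin to $\xi_j$ an independent uniform variable $\eta_j\in[0,1]$, and cut the trajectory at the points $x_j'=\Phi_{\eta_j\Delta_j}x_j$. The new arcs satisfy (C1)–(C3), and any two consecutive ones have total duration at least $\Delta_*$. For $0\le Z\le1$, (C1) and (C2) give
$$\int Z\,d\mu=\frac{\mathbb E[\Delta_1Z(x_1')]}{\mathbb E\Delta_0}\lesssim\mathbb EZ(x_1')+O(t^{-\infty}).$$
So we may use the new arcs, drop the primes, and start the trajectory at $x_1$.

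For large $t$, apply Section 3.1 to the approximate arcs, with $m=2k+1$, $N=\lfloor t/m\rfloor$ and $g=G$. By Duhamel's formula and the Hölder continuity of the kernel, the true and approximate propagators over the first $Ct$ arcs differ by $O(t^{-\infty})$, outside an event of probability $O(t^{-\infty})$. Outside the same event, the first $N$ arcs end by time $t$. Hence
$$\mathcal E(t)\lesssim\mathbb E\|e_N\|^2+O(t^{-\infty})\|G\|^2.$$
The integral in the theorem has the same bound. Indeed, (C1) gives
$$|f|_\circ^2=\mathbb E\Delta_0\,\|f\|_{L^2(\mu)}^2+O(t^{-\infty})\|f\|^2. \tag{9}$$
During arc $j+1$ the error stays within $|e_j|_{j,j+1}$ of $e_j$, so we can sum over $N\le j\le Ct$ using (6).

By (9), $\|f\|_t\lesssim\|f\|_*$. Thus $R_*\lesssim R(t)$ and $p_{0,1}\lesssim\mathcal P^*(t)$. Moreover,
$$\int_0^{\Delta_1}f(\Phi_\tau x_1)^2\,d\tau\le\|f\|_t^2\int_{-1}^{\Delta_1}\mathcal P_t(\Phi_\tau x_1)\,d\tau.$$
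The last interval is covered by a bounded number of arcs, so (C1) gives $\mathbb Ep_{0,1}\lesssim\bar{\mathcal P}(t)$. Lemma 4 finishes the proof, since $t\bar{\mathcal P}(t)\ge c$ and $R(t)\ge c\|G\|^2/t$ absorb the remaining terms. ∎

**Observations.**

1. For every $G\in\mathcal H_S$, the mean square $L^2(\mu)$ error, averaged over $[t,2t]$, is $\lesssim\|G\|^2/t$.
2. The norm $\|\tilde g(t,\cdot)\|$ is nonincreasing. The Borel–Cantelli lemma at dyadic times therefore gives $\|\tilde g(t,\cdot)\|^2=O(t^{-\beta})$ for $\mu$-almost every initial condition and every $\beta<\alpha(G)$.

## 4 The Exact Rate for Matérn–Sobolev Kernels

From now on $\mathcal H=H^{\nu+d/2}(\mathbb R^d)$, $\nu>0$, with an equivalent norm.

**Theorem 2.** *Assume (C), and suppose that the number $q_*$ in (2) is positive. For every $\gamma>0$:*

1. *If $G\in A^{1/2}$, then $\alpha(G)\ge1-q_*$.*
2. *If $G\in\mathcal H_S$ has no zero on $S$, then $\alpha(G)\le1-q_*$.*

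For the Matérn kernel, both hypotheses hold if $G=\int\mathfrak K_x\,v(x)\,\mu(dx)$ with $0<v\in L^2(\mu)$.

### 4.1 Flow Boxes and Tubes

To allow equilibria, we use flow boxes scaled by the speed, a device due to Liao. For $z\in S$ with $\delta=|V(z)|>0$, put
$$\Psi(\tau,y)=\Phi_\tau(z+y),\qquad y\in V(z)^\perp\cong\mathbb R^{d-1}.$$
The rescaled field $w\mapsto V(z+\delta w)/\delta$ has unit length at $0$ and uniformly bounded derivatives. So for any sufficiently small $a>0$, independent of $z$, the following hold with $B_0=[-a\delta,a\delta)^{d-1}$.

- $\Psi$ is a diffeomorphism from $(-3a,3a)\times4B_0$ onto its image, which we call a *box*.
- $|V-V(z)|\le\delta/2$ on the box.
- The map $(\tau,w)\mapsto(\Psi(\tau,\delta w)-z)/\delta$ and its inverse have uniformly bounded derivatives of each order.

Dilations of cubes are always concentric.

Cover $S\setminus\{V=0\}$ by *inner boxes* $\Psi((-a,a)\times B_0)$. Since the equilibria are nondegenerate, a bounded number suffices for each dyadic range of $\delta$. The boxes then have bounded overlap. In each box, invariance gives $\mu=d\tau\times\rho$, where the transversal measure $\rho$ has bounded mass. The first return map to any Borel part of the section $\{\tau=0\}$ preserves $\rho$.

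A *tube* is a set $Z=\Psi((-a,a)\times B)$, where $B$ is a dyadic subcube of $B_0$ in one of the chosen boxes. Its *width* $h$ is the side of $B$. Set
$$w(Z)=\rho(B)\,h^{2\nu+1}/\delta,\qquad \mathcal N(t)=\#\{Z:w(Z)\ge1/t\}.$$

**Lemma 5.** *We have*
$$q_*=\limsup_{t\to\infty}\frac{\log\mathcal N(t)}{\log t}\le\frac{d-1}{2\nu+d}.$$

*Proof.* Let $0<q\le1$. A tube $Z$ meets at most $C\delta/h$ dyadic cubes $Q$ with side in $(h/2,h]$. Each has $\vartheta_Q$ comparable to $h/\delta$ and $\mu(Q\cap Z)\le C(h/\delta)\rho(B)$. These masses add up to $2a\rho(B)$. Hence
$$c\,w(Z)^q\le\sum_Q\vartheta_Q\big(h_Q^{2\nu}\mu(Q\cap Z)\big)^q\le C\,w(Z)^q.$$
Each $Q$ meets a bounded number of tubes of the corresponding width, and these cover $Q\cap S$ if $\inf_Q|V|\ge Ch_Q$. Only a bounded number of other cubes of each size meet $S$, and they contribute a convergent series to (2). So the series in (2) converges exactly when $\sum_Zw(Z)^q$ does. Both converge for $q=1$. The usual formula for an exponent of convergence gives the equality.

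By concavity, the tubes of width $2a\delta2^{-j}$ in one box contribute at most
$$C\,2^{j(d-1)(1-q)}\big(\delta^{2\nu}2^{-j(2\nu+1)}\big)^q$$
to $\sum w(Z)^q$. This is summable over $j$ and over boxes when $q>(d-1)/(2\nu+d)$. ∎

### 4.2 The Upper Bound

**Lemma 6.** *We have $\bar{\mathcal P}(t)\le C(\mathcal N(t)+\log t)/t$.*

*Proof.* In a box, put $F(y)=f(\Psi(\cdot,y))\in L^2(-a,a)$ and
$$\lambda(y)=\sup_{f\ne0}\|F(y)\|_{L^2}^2/\|f\|_t^2.$$
Away from equilibria, $\mathcal P_t(x)$ is at most the sum of $\lambda$ over the passages through inner boxes that meet the time interval $[0,1]$. Each passage lasts $2a$. By invariance,
$$\bar{\mathcal P}(t)\le C\sum_{\text{boxes}}\int_{B_0}\lambda\,d\rho. \tag{10}$$

We claim that for a cube $B$ of side $h$ there is an $L^2(-a,a)$-valued polynomial $P$, of degree less than a fixed integer $n>\nu+\frac12$, such that
$$\sup_{y\in B}\|F(y)-P(y)\|_{L^2}^2\le C\delta^{-1}h^{2\nu+1}\|f\|^2. \tag{11}$$
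Suppose $g$ has Fourier support in a ball of radius $\Omega$ about $0$. Then $g=g*\varphi_\Omega$ for a dilated Schwartz function, so $g^2\le C\,g^2*|\varphi_\Omega|$. An arc in the box advances with speed at least $\delta/2$ in a fixed direction. Therefore
$$\int_{-a}^ag(\Psi(\tau,y))^2\,d\tau\le C\delta^{-1}\Omega^{d-1}\|g\|_{L^2(\mathbb R^d)}^2.$$
Apply this to the Littlewood–Paley pieces $f_j$ of $f$, $j\ge0$, and to their derivatives. The $y$-derivatives of $\Psi$ are bounded, so
$$\|\partial_y^\kappa F_j(y)\|_{L^2}\le C\delta^{-1/2}\,2^{j(|\kappa|-\nu-1/2)}\|f\|.$$
Let $P$ be the sum of the Taylor polynomials of the $F_j$ with $2^j\le1/h$. Summing the Taylor remainders and the other $F_j$ gives (11).

Let $K_B$ be the sum of squares of an orthonormal basis for the polynomials of degree less than $n$ in $L^2(B,\rho)$. Then $\int_BK_B\,d\rho\le C$. Also $\|P(y)\|_{L^2}^2\le K_B(y)\int_B\|P\|_{L^2}^2\,d\rho$ outside a null set that does not depend on $P$. Since $\int_B\|F\|_{L^2}^2\,d\rho\le\|f\|_t^2/t$, (11) gives
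$$\lambda(y)\le CK_B(y)\big(t^{-1}+w(Z)\big)+C\delta^{-1}h^{2\nu+1}. \tag{12}$$
Thus $\int_B\lambda\,d\rho\le C/t$ whenever $w(Z)<1/t$.

The maximal tubes with $w(Z)<1/t$ partition each inner box. Each is either the whole inner box or a child of a tube counted by $\mathcal N(t)$. So any $O(\log t)$ boxes contribute at most $C(\mathcal N(t)+\log t)/t$ to (10).

All but $O(\log t)$ boxes lie in balls $O$ of radius $t^{-C}$ about the equilibria. Choose $C$ so that $|f(x)-f(x')|^2\le\|f\|^2/t$ on each $O$. Then $f^2\le2\|f\|_t^2/(t\mu(O))$ on $O$. By bounded overlap, these boxes contribute at most $C/t$. ∎

### 4.3 The Lower Bound

For $t$ a power of two, put
$$W_t=\|G\|+\sum_{1\le2^j\le t}2^{j/2}\|\tilde g(2^j,\cdot)\|,\qquad \mathcal W(t)=\|G\|+\sum_{1\le2^j\le t}2^{j/2}\mathcal E(2^j)^{1/2}.$$
Here $W_t$ depends on the initial condition, and $\int W_t^2\,d\mu\le\mathcal W(t)^2$.

**Lemma 7.** *Assume (C). Then $tR(t)\le2\mathcal W(t)^2$. Suppose further that $|G|\ge c_0>0$ at all points of $S$ in some family of boxes. Let $\mathcal N'(t)$ count the tubes of these boxes with $w(Z)\ge1/t$. Then $\mathcal N'(t)\lesssim\mathcal W(t)^2$, with constants depending on $G$ and $c_0$.*

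*Proof.* With $u(\tau)=\tilde g(\tau,\phi(\tau))$, every $f\in\mathcal H$ satisfies
$$\langle G,f\rangle=\langle\tilde g(t,\cdot),f\rangle+\int_0^tu(\tau)f(\phi(\tau))\,d\tau. \tag{13}$$
Average over the initial condition, and use Cauchy–Schwarz and (3) on $[0,1]$ and on each $[2^j,2^{j+1}]$. This gives
$$|\langle G,f\rangle|\le\mathcal W(t)\big(t^{-1/2}\|f\|+\|f\|_{L^2(\mu)}\big),$$
which proves the first assertion. For the second we may assume $t$ is large. We will apply (13) to a bump around the initial arc.

*Step 1: selection of cubes.* A counted tube has $\delta\ge h\ge ct^{-1/(2\nu)}$ and $\rho(B)\ge c/t$. So only $O(\log^2t)$ pairs of a box and a width occur, and it suffices to treat one pair. If $h\ge\delta/\log^2t$, it has $\lesssim1$ tubes, and we are done.

Otherwise extend the grid of side $h$ beyond $B_0$. From a counted cube, move to an adjacent cube of at least twice the mass for as long as possible. This stops within $O(\log t)$ moves, inside $2B_0$. Each terminal cube is reached from $\lesssim1$ counted cubes. It is therefore enough to count the grid cubes $B\subset2B_0$ with
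$$\rho_B:=\rho(B)\ge\delta h^{-2\nu-1}/t,\qquad \rho(3B)\le C\rho_B. \tag{14}$$

*Step 2: late returns are rare.* Fix such a cube, and put
$$A=\Psi((-a,a)\times2B),\qquad A^+=\Psi((-2a,2a)\times3B).$$
The set $A^+$ contains the $2t^{-C}$-neighborhood of $A$ for a suitable $C$. Let $O_j$ be the time that arc $j$ spends in $A$. Let $O_j'$ be the time that its approximation spends in the $t^{-C}$-neighborhood of $A$. Up to errors that are $O(t^{-\infty})$ in $L^2$, we have $O_j\le O_j'$, and $O_j'$ is at most the time that arc $j$ spends in $A^+$.

For $j>2k$, the variables $O_0'$ and $O_j'$ are independent. Hence
$$\mathbb E[O_0O_j]\le C\mu(A^+)^2+O(t^{-\infty})\le C\rho_B^2.$$
Let $L=k(2k+1)+1$. Arcs $0,\dots,2k$ have total duration at most $L-1$, except with probability $O(t^{-\infty})$. Summing over $2k<j\le1+s/\Delta_*$ and using (C1) gives
$$\int_A\int_{L-1}^s\mathbf 1_A(\Phi_\tau x)\,d\tau\,\mu(dx)\le Cs\rho_B^2,\qquad L\le s\le3t.$$

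Let $n_y(s)$ count the crossings of $\Sigma=\Psi(\{0\}\times2B)$ during $(L,s]$ by the trajectory from $\Psi(0,y)$. Each crossing accounts for time $2a$ in $A$, so $\int_Bn_y(s)\,d\rho\le Cs\rho_B^2$ for $s\le2t$. Apply Markov's inequality at dyadic $s$. On a subset of $B$ of measure at least $\rho_B/2$, we obtain
$$n_y(s)\le C(\log t)\,\rho_B\,s\qquad\text{for all }s\le2t. \tag{15}$$

*Step 3: early returns can be avoided.* Take $y$ satisfying (15). Its trajectory crosses $\Sigma$ at most $M=1+\lfloor L/a\rfloor$ times during $[0,L]$, counting $y$ itself. Consider the nested cubes $B^{(i)}=(1+i/M)B$ for $0\le i\le M$. One of the $M$ shells $B^{(i+1)}\setminus B^{(i)}$ contains none of these crossings. Take the first such shell, and let $y'$ be the last of these crossings that lies in $B^{(i)}$.

The point $y'$ is the image of $y$ under one of $M$ iterates of the return map. That map is injective and preserves $\rho$, so the points $y'$ form a set of measure at least $\rho_B/(2M)$.

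Choose a smooth $\psi$ with values in $[0,1]$, equal to $1$ on $B^{(i)}$ and to $0$ outside $B^{(i+1)}$, whose derivatives of order $n$ are $O((M/h)^n)$. After leaving $y'$, the trajectory crosses $\Sigma$ at points where $\psi\ne0$ only at times counted by $n_y$.

*Step 4: the test function.* Fix $0<b\le a/3$ with $3b\bar{\mathfrak K}^3\|G\|\le c_0/2$. Fix a nonzero $\chi\in C_c^\infty(-b,b)$ with values in $[0,1]$. Define $f(\Psi(\tau,\cdot))=\chi(\tau)\psi(\cdot)$, and extend $f$ by zero.

The derivatives of $f$ of order $n$ are $O((M/h)^n)$, and its support has volume $O(\delta h^{d-1})$. Interpolation between integer orders and (14) give
$$\|f\|^2\lesssim\delta h^{-2\nu-1}\le t\rho_B,\qquad \|f\|_t^2\lesssim t\rho_B.$$

Start the estimator at $x=\Psi(\sigma,y')$ with $-2b<\sigma<-b$. During $[0,3b]$ we have $|u-G(\phi)|\le c_0/2$, and $G(\phi)$ has constant sign. So
$$\Big|\int_0^{3b}u\,f(\phi)\,d\tau\Big|\ge\frac{c_0}2\int\chi.$$
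By Step 3 and (15), $\int_{3b}^sf(\phi)^2d\tau\lesssim\rho_Bs$ for $1\le s\le t$. Cauchy–Schwarz on dyadic intervals and (3) bound the rest of the integral in (13) by $\lesssim\rho_B^{1/2}W_t$. The other two terms in (13) satisfy
$$|\langle\tilde g(t,\cdot),f\rangle|\lesssim\rho_B^{1/2}W_t,\qquad |\langle G,f\rangle|\le R(t)^{1/2}\|f\|_t\lesssim\rho_B^{1/2}\mathcal W(t).$$
Thus $1\lesssim\rho_B(W_t+\mathcal W(t))^2$ on a subset of $A$ of measure at least $b\rho_B/(2M)$. It follows that
$$1\lesssim\int_A\big(W_t+\mathcal W(t)\big)^2\,d\mu.$$
The sets $A$ belonging to the cubes in (14) have bounded overlap. Summing over them proves the lemma. ∎

**Proof of Theorem 2.** If $G\in A^{1/2}$, then $tR(t)$ is bounded. Theorem 1 and Lemma 6 give $\mathcal E(t)\lesssim(\mathcal N(t)+1)/t$, and Lemma 5 gives part 1.

Now let $G$ have no zero on $S$, and suppose $\mathcal E(t)=O(t^{-\beta})$ with $\beta<1$. Then $\mathcal W(t)^2=O(t^{1-\beta})$. Lemma 7, applied to all boxes, and Lemma 5 give $q_*\le1-\beta$. Since $q_*>0$, this proves part 2. ∎

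## 5 Examples

### 5.1 Example: The Lorenz Attractor

**Theorem 3.** *Let $\mu$ be the physical measure of the Lorenz system with parameters $10$, $28$ and $8/3$, and let $\mathcal H=H^{\nu+3/2}(\mathbb R^3)$. Suppose $G\in A^{1/2}$ has no zero on the attractor. For every $\gamma>0$,*
$$\frac{2\nu+1}{2\nu+3}\le\alpha(G)=1-q_*\le\frac{2\nu+1}{2\nu+2}.$$
*For stochastic gradient descent on independent noise-free samples from $\mu$, with a constant step at most $\bar{\mathfrak K}^{-2}$, the corresponding exponent is at most $\nu/(\nu+1)$. This is strictly less than $\alpha(G)$.*

*Proof.* Condition (C) is verified in the Appendix, and the equilibrium at the origin is nondegenerate. The physical measure has absolutely continuous conditional measures on two-dimensional center-unstable manifolds. It therefore vanishes on sets of Hausdorff dimension below $2$.

By the relation between Hausdorff and local dimension [18, Chapter 10], for each $D<2$ there is a set $E$ of positive measure such that balls of radius $h$ centered in $E$ have mass at most $Ch^D$. For $q\le1$, the cubes of side $h$ then contribute at least $c\,h^{1+2\nu q-D(1-q)}$ to (2). Letting $D\uparrow2$ gives $q_*\ge1/(2\nu+2)$. Lemma 5 gives $q_*\le2/(2\nu+3)$, and Theorem 2 applies.

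For independent samples we use Theorem 2 of [3]. It says that the exponent is at most $\beta$ if, with positive probability, $\mathfrak K_x\notin A^{\beta/2}$ and $G(x)\ne0$. For $0<\beta\le1$, membership $\mathfrak K_x\in A^{\beta/2}$ implies
$$|f(x)|\le C\|f\|^{1-\beta}\|f\|_{L^2(\mu)}^\beta.$$
For $x\in E$, a bump of radius $h$ gives $1\le Ch^{-\nu(1-\beta)+\beta D/2}$, which forces $\beta\le2\nu/(2\nu+D)$. Let $D\uparrow2$. Finally, $\nu(2\nu+3)<(\nu+1)(2\nu+1)$. ∎

The same dimension argument gives $q_*>0$ for the physical measure of any hyperbolic attractor other than an equilibrium or a closed orbit. Theorem 2 therefore applies to these attractors as well.

### 5.2 Example: Flows on Manifolds

**Theorem 4.** *Assume (C), and let $\mathcal H=H^{\nu+d/2}(\mathbb R^d)$. Suppose $S$ is a compact smooth submanifold of dimension $D\ge2$, without boundary or equilibria, on which $\mu$ has a positive continuous density. Put $\alpha_D=(2\nu+1)/(2\nu+D)$. For every $\gamma>0$ and every nonzero $G\in\mathcal H_S$,*
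$$\alpha(G)=\min\{2r(G),\alpha_D\}.$$
*If also $G\in A^{\alpha_D/2}$, then $t^{-\alpha_D}\lesssim\mathcal E(t)\lesssim t^{-\alpha_D}$.*

This covers every smooth volume-preserving Anosov flow on a compact connected manifold, in any smooth embedding.

*Proof.* Cover $S$ by finitely many flow boxes $\Phi_\tau(\iota(y))$, where $\iota$ parametrizes a transversal inside $S$ and $y\in\mathbb R^{D-1}$. The proofs of (11) and (12) apply unchanged. Now $\rho$ is comparable to Lebesgue measure, so $K_B\le Ch^{1-D}$. Hence $\lambda\le C(h^{1-D}/t+h^{2\nu+1})$ everywhere. Taking $h$ of order $t^{-1/(2\nu+D)}$ gives $\mathcal P^*(t)\le Ct^{-\alpha_D}$. Theorem 1 yields
$$\mathcal E(t)\lesssim R(t)+t^{-\alpha_D},$$
which gives the asserted upper bounds on the error.

For the converse, take a box as in Section 4.1 centered at a point where $G\ne0$, with $a$ small enough that $|G|\ge c_0$ on it. At most $Ch^{1-D}$ of its tubes of width $h$ have positive mass, and each has $\rho(B)\le Ch^{D-1}$. So at least $ch^{1-D}$ of them have $\rho(B)\ge ch^{D-1}$. Thus $\mathcal N'(t)\ge ct^{1-\alpha_D}$ for large $t$, and Lemma 7 gives
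$$tR(t)+t^{1-\alpha_D}\lesssim\mathcal W(t)^2. \tag{16}$$
If $\mathcal E(t)=O(t^{-\beta})$ with $\beta<1$, this forces $\beta\le2r(G)$ and $\beta\le\alpha_D$. Since $\alpha_D<1$, the formula for $\alpha(G)$ follows.

Finally, let $G\in A^{\alpha_D/2}$. For $3\le s\le t$, the upper bound and the monotonicity of $\mathcal E$ give
$$\mathcal W(t)^2\lesssim s^{1-\alpha_D}+t\,\mathcal E(s).$$
Choose a power of two $t$ comparable to $s(\log s)^{K'}$, with $K'$ large. For large $s$, the first term cannot account for the lower bound in (16). Hence $s^{-\alpha_D}\lesssim\mathcal E(s)$. ∎

## 6 Conclusions

The gradient law (1) converges at a polynomial rate on the Lorenz attractor and on hyperbolic attractors, for Matérn–Sobolev kernels and targets in $A^{1/2}$, without persistency of excitation. For such targets without zeros, the exact exponent is $1-q_*$, and it does not depend on the gain. On manifolds as in Theorem 4, the exponent is determined for every nonzero target.

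The results concern noise-free data and initial conditions drawn from $\mu$, and the lower bounds are for the mean square error. We have not treated approximation on finitely many centers or optimized the logarithmic factors. For the Lorenz attractor, we have characterized and bounded $q_*$ but not computed its numerical value.

## 7 Appendix

### 7.1 From Symbolic Dynamics to Condition (C)

**Lemma 8.** *Suppose (C1)–(C3) hold with the independent $\xi_j$ replaced by stationary symbols $\omega_j$ from a countable set. Suppose $\mathbb P(\omega_0=b\mid\omega_1,\omega_2,\dots)=\pi(b\mid\omega_1\omega_2\dots)$, where for some $\theta<1$,*
$$\pi(b\mid w')\ge c_k\,\pi(b\mid w),\qquad c_k=e^{-C\theta^k}, \tag{17}$$
*whenever $w$ and $w'$ agree in their first $k\ge0$ places. Then (C) holds.*

*Proof.* We follow the construction of [12]. Let $\pi_k(b\mid w)$ be the infimum of $\pi(b\mid w')$ over such $w'$, and put $\pi_{-1}=0$. Tile $[0,1)$ by intervals of lengths $\pi_k(b\mid w)-\pi_{k-1}(b\mid w)$, ordered first by $k$ and then by $b$. Label each interval by its $b$. By (17), the label of a point $\xi<c_k$ depends only on $\xi$ and the first $k$ symbols of $w$.

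Given the symbols, draw the $\xi_j$ independently. Take $\xi_j$ uniform on the set labeled $\omega_j$ in the tiling for $w=\omega_{j+1}\omega_{j+2}\dots$. Conditionally on $(\omega_i,\xi_i)_{i>j}$, the variable $\xi_j$ is then uniform on $[0,1)$. So the $\xi_j$ are independent.

Suppose that $\xi_j<c_k$ for $-k\le j\le k+k^2$. Suppose also that for some $n\in\{2k,3k,\dots,k+k^2\}$ we have $\xi_{n-i}<c_i$ for $0\le i<k$. Then these variables determine $\omega_n,\omega_{n-1},\dots,\omega_{-k}$ in turn. The suppositions fail with probability at most $Ck^2\theta^k+(1-\prod_ic_i)^k$. Since $\prod_ic_i>0$, (C3) follows. ∎

### 7.2 Hyperbolic Attractors

By [13, 14], a nontrivial hyperbolic attractor with its physical measure is a factor of a suspension over a transitive subshift of finite type. The roof function and coding map are Hölder, and the base measure is Gibbs for a Hölder potential. This includes volume-preserving Anosov flows.

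Cut the symbolic sequence at the visits to one fixed symbol, and let $\omega_j$ be the words between visits. Their lengths have exponential tails, which gives (C2). The suspension gives (C1), and Hölder continuity gives (C3) in terms of the $\omega_j$. The conditional probability of a word is the product, along that word, of a positive Hölder function. This gives (17), so Lemma 8 applies.

### 7.3 The Lorenz Attractor

We use the following description of the classical Lorenz attractor, from [15], [16, Section 2] and [17, Sections 2–4]. There are a cross-section foliated by stable leaves and an induced return map with these properties.

- The $k$-th iterate of a leaf has diameter at most $C\theta^k$.
- The return time $\Delta$ is bounded below and constant on leaves.
- The quotient is an interval map with countably many full branches. Its $k$-fold inverse branches contract by $C\theta^k$.
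- For the inverse branches $h_b$, the functions $\log|h_b'|$ are uniformly Hölder, $|(\Delta\circ h_b)'|\le C$, and $\sum_be^{c\sup\Delta\circ h_b}\sup|h_b'|<\infty$.
- The quotient has a Hölder invariant density $\varrho$, bounded above and below. The measure $\mu$ is the suspension of its invariant lift.

Let $x_j$ be the stationary sequence of returns, $y_j$ their quotient coordinates, and $\omega_j$ the branches containing the $y_j$. Then (C1) and (C2) hold. If $w$ codes the point $y$, then
$$\pi(b\mid w)=\varrho(h_by)\,|h_b'(y)|/\varrho(y),$$
which satisfies (17).

The symbols $\omega_{-k},\dots,\omega_k$ determine $y_j$ and $\Delta_j$, for $-k\le j\le0$, to within $C\theta^k$. Put $n=\lfloor\sqrt k\rfloor$ and $s=\Delta_{-n}+\dots+\Delta_{-1}$. Let $\hat x$ be the point of the leaf $y_{-n}$ on the smooth transversal curve that parametrizes the leaves. Then $|x_0-\Phi_s\hat x|\le C\theta^n$.

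By (C2), $s\le k^{3/4}$ except with probability $Cne^{-ck^{1/4}}$. When $s\le k^{3/4}$, the symbols determine $\Phi_s\hat x$ to within $Ck\,e^{Ck^{3/4}}\theta^k$. This proves (C3) in terms of the $\omega_j$, and Lemma 8 gives (C).

## References

[1] N. Powell, J. Guo, S. T. Paruchuri, J. Burns, B. Estes, A. Kurdila. Kernel methods for regression in continuous time over subsets and manifolds. arXiv:2209.03804 (2022).

[2] J. Guo, S. T. Paruchuri, A. J. Kurdila. Partial persistence of excitation in RKHS embedded adaptive estimation. arXiv:2002.07963 (2020).

[3] R. Berthier, F. Bach, P. Gaillard. Tight nonparametric convergence rates for stochastic gradient descent under the noiseless linear model. NeurIPS (2020); arXiv:2006.08212.

[4] P. Roy, S. Saminger-Platz. Online regularized learning algorithms in RKHS with β- and φ-mixing sequences. arXiv:2507.05929 (2025).

[5] O. Kachaiev, S. Villa, L. Rosasco. Learning ergodic dynamical systems from a finite trajectory. arXiv:2607.22399 (2026).

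[6] B. Hassibi, A. H. Sayed, T. Kailath. $H^\infty$ optimality of the LMS algorithm. IEEE Trans. Signal Process. 44 (1996).

[7] B. Delyon, F. Delyon. Generalization of von Neumann's spectral sets and integral representation of operators. Bull. Soc. Math. France 127 (1999).

[8] C. Badea, D. Seifert. Ritt operators and convergence in the method of alternating projections. J. Approx. Theory 205 (2016).

[9] M. Crouzeix, C. Palencia. The numerical range is a $(1+\sqrt2)$-spectral set. SIAM J. Matrix Anal. Appl. 38 (2017).

[10] M. Sh. Birman, M. Z. Solomyak. Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. Mat. Sb. 73 (1967).

[11] M. Kesseböhmer, A. Niemann. Approximation order of Kolmogorov diameters via $L^q$-spectra and applications to polyharmonic operators. arXiv:2107.07932 (2021).

[12] F. Comets, R. Fernández, P. A. Ferrari. Processes with long memory: regenerative construction and perfect simulation. Ann. Appl. Probab. 12 (2002).

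[13] R. Bowen. Symbolic dynamics for hyperbolic flows. Amer. J. Math. 95 (1973).

[14] R. Bowen, D. Ruelle. The ergodic theory of Axiom A flows. Invent. Math. 29 (1975).

[15] W. Tucker. A rigorous ODE solver and Smale's 14th problem. Found. Comput. Math. 2 (2002).

[16] V. Araújo, I. Melbourne, P. Varandas. Rapid mixing for the Lorenz attractor and statistical limit laws for their time-1 maps. Comm. Math. Phys. 340 (2015); arXiv:1311.5017.

[17] V. Araújo, I. Melbourne. Exponential decay of correlations for nonuniformly hyperbolic flows with a $C^{1+\alpha}$ stable foliation, including the classical Lorenz attractor. Ann. Henri Poincaré 17 (2016); arXiv:1504.04316.

[18] K. Falconer. *Techniques in Fractal Geometry*. Wiley (1997).
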